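# Random Growth with a Random Stopping Time: An Exact Existence Criterion and Sharp Bounds for Hospital Charge and Length of Stay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ringland [1] describe hospital charge and length of stay (LOS) by an initial distribution, a conditional mean growth rate and a conditional probability of staying. Their main theorem states that, for $C^2$ data, a process exists exactly when the probability of staying does not increase along the mean growth curves, and that the joint distribution of charge and LOS is then unique. We show that this condition is not necessary and that uniqueness fails. We then solve both problems for arbitrary Borel data. Existence is characterized by an inequality on charge–time rectangles, and the attainable joint distributions form an interval in stochastic order with explicit endpoints. We also allow a bound on the conditional variance of the growth rate, and several kinds of charge.

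## 1 Introduction

Hospital discharge records usually contain the total charge and the length of stay (LOS), but not the path along which the charge accumulated. Since each outcome influences the other, it is natural to model them together, as in [2] and [3]. Zhang and Ringland [1] do so with a Random Growth process with a Random Stopping Time (RGRST). Their main result [1, Theorem 2.4] gives an existence criterion and asserts that three functions determine the joint distribution of charge and LOS. The resulting density was later used for Coxian phase-type models [4] and, in vector form, for the Cox model [5].

The construction in [1] is valid when the mean growth curves do not explode. The necessity and uniqueness statements, however, are false (Example 2.2), and we know of no corrected version. In this paper we determine which data come from an RGRST process and which joint distributions they allow.

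- Theorem 2.5 gives a necessary and sufficient condition for existence and describes all attainable distributions. It assumes no smoothness, densities or moments.
- Theorem 2.9 answers both questions, in dual form, for a vector of charges.
- Proposition 3.1 shows that the density of [1] is correct exactly when a conditional covariance vanishes. It also shows that, under the hypotheses of [1], uniqueness holds only when discharges at positive times occur solely where the mean growth rate is zero.

Our main tool is Ambrosio's superposition principle [6]. Related representations with loss of mass are known for fields with measure divergence [7], for equations with a reaction term [8, 9], and in transport with free end times [10]. Replacing random coefficients by conditional means is the idea of Markovian projection [11]; see [12] for stopping rules. In our problem, the mean growth rate of the patients still in hospital is not given, and we have to find all its possible values. Our existence conditions are analogues of Gale's feasibility condition for network flows [13]. Monotone envelopes like ours appear in the bounds of Manski and Pepper [14].

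Section 2 contains the general results. Section 3 treats smooth data and the parametric family of [1]. The longer proofs are in the appendices.

## 2 Continuous-Time RGRST Process

Let $\mathbb X=[0,\infty)^d$. Inequalities, maxima and minima of vectors are taken coordinatewise, and $\alpha(\varphi)$ denotes $\int\varphi\,d\alpha$.

**Definition 2.1.** An RGRST process consists of a random initial charge $Y_0\in\mathbb X$, a jointly measurable process $\epsilon_t\in\mathbb X$ with locally integrable paths, and a random time $T\in[0,\infty]$. The decision process, the potential charge and the actual charge are
$$I_t=\mathbf 1_{\{t<T\}},\qquad G_t=Y_0+\int_0^t\epsilon_s\,ds,\qquad Y_t=Y_0+\int_0^tI_s\epsilon_s\,ds .$$
The *discharge law* $\nu$ is the distribution of $(Y_T,T)$ on the event $\{T<\infty\}$.

For $d=1$ this is the model of [1]. There the non-increasing decision process is written $I(\omega,Y_t,t)$, with unrestricted dependence on $\omega$, and $T$ is its first zero.

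### 2.1 Distributions of Charge and LOS

The *data* are a probability measure $\mu_0$ on $\mathbb X$ and Borel functions $q,r,\sigma$ on $\mathbb X\times[0,\infty)$, with values in $\mathbb X$, $[0,1]$ and $[0,\infty]^d$ respectively. A *realization* is an RGRST process with $Y_0\sim\mu_0$ and
$$\mathbb E(I_t\mid G_t)=r(G_t,t),\qquad \mathbb E(\epsilon_t\mid G_t)=q(G_t,t),\qquad \operatorname{Var}(\epsilon_{t,i}\mid G_t)\le\sigma_i(G_t,t)^2. \tag{2.1}$$
We require the first relation for every $t$ and the others for almost every $t$. The processes we construct satisfy all three for every $t$.

The problem of [1] is the case $d=1$, $\sigma\equiv\infty$. In that paper $q$, $r$ and the density $\rho(\cdot,t)$ of $G_t$ are called $\tilde q$, $\tilde q_1$ and $\tilde p$. Write $D=\partial_t+q\,\partial_y$. The claims of [1] are that $C^2$ data have a realization if and only if $Dr\le0$, and that every realization has the joint density
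$$P^0=-\rho\,Dr. \tag{2.2}$$

**Example 2.2.** Let $Y_0$ be exponential with mean 1, let $V$ be an independent fair coin with values in $\{0,1\}$, and put $\epsilon_t=VY_0$. Given $(Y_0,V)$, let $T$ be exponential with rate $\beta_V$. By Bayes' formula,
$$\xi(y,t):=\mathbb P(V=1\mid G_t=y)=\frac1{1+(1+t)e^{-yt/(1+t)}} .$$
The data $q=\xi y/(1+t)$ and $r=\xi e^{-\beta_1t}+(1-\xi)e^{-\beta_0t}$ are smooth on $[0,\infty)^2$, and $\rho>0$. The joint density of charge and LOS is
$$P=\rho\,\bigl(\beta_1\xi e^{-\beta_1t}+\beta_0(1-\xi)e^{-\beta_0t}\bigr).$$
Differentiation gives
$$Dr=(e^{-\beta_1t}-e^{-\beta_0t})\,D\xi-\frac P\rho,\qquad D\xi=\xi(1-\xi)\,\frac{y(1+\xi t)-(1+t)}{(1+t)^2}. \tag{2.3}$$

*Necessity fails.* Take $\beta_0=1/100$ and $\beta_1=10$. At $(y,t)=(0,1)$ we have $\xi=1/3$, $D\xi=-1/9$ and $Dr>0.1$. Hence $Dr>0$ on a nonempty open set.

*Uniqueness fails.* Take $\beta_0=1$ and $\beta_1=2$. Since $D\xi\ge-(1-\xi)$, we get $Dr\le-2\xi e^{-2t}<0$. The construction of [1] therefore gives a second realization: solve $\dot G_t=q(G_t,t)$ and put $I_t=\mathbf 1_{\{U<r(G_t,t)\}}$, with $U$ independent and uniform on $[0,1]$. Its joint density is $P^0$, and $P^0\ne P$ by (2.3).

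The gap in [1] is in the proof of its Lemma 2.5. There, conditioning on $(G_s,G_{s+\Delta})$ is replaced by conditioning on $G_{s+\Delta}$. The error tends to zero with $\Delta$, but it is summed over about $t/\Delta$ steps.

To state the correct result, we first describe the laws of $G_t$. Put $\psi(y)=(\arctan y_1,\dots,\arctan y_d)$ and $\mathcal D=\{g\circ\psi:g\in C^1(\mathbb R^d)\}$. A *growth flow* is a weakly continuous family $(\mu_t)_{t\ge0}$ of probability measures on $\mathbb X$, starting at $\mu_0$, such that for all $t$, $i$ and $\varphi\in\mathcal D$,
$$\int_0^t\mu_s\Bigl(\frac{q_i}{1+y_i^2}\Bigr)ds<\infty,\qquad \mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(q\cdot\nabla\varphi)\,ds. \tag{2.4}$$
Lemma 2.6 shows that the laws of $G_t$ in any realization form a growth flow. It also shows that, **if $q$ is locally Lipschitz, there is at most one growth flow**. This flow is the image of $\mu_0$ under the solutions of $\dot y=q(y,t)$, and it exists exactly when $\mu_0$-almost every solution is global. The last requirement is missing from [1]; it fails for $q=y^2$ and exponential $\mu_0$.

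Given a growth flow, put
$$m(dy,dt)=\mu_t(dy)\,dt,\qquad a_t=r(\cdot,t)\mu_t,\qquad b_t=\mu_t-a_t,\qquad S(t)=a_t(\mathbb X).$$
With the convention $\infty\cdot0=0$, let
$$w^-=\max\bigl\{0,\ rq-\sigma\sqrt{r(1-r)}\bigr\},\qquad w^+=\min\bigl\{q,\ rq+\sigma\sqrt{r(1-r)}\bigr\}.$$
A Borel function $w$ is *admissible* if $w^-\le w\le w^+$.

Now let $d=1$, and write $\bar\alpha(y)=\alpha((y,\infty))$ for $y\in\mathbb R$. For a finite measure $\alpha$ on $\mathbb X$ and $\varphi\in\mathcal D$,
$$\alpha(\varphi)=\varphi(0)\,\alpha(\mathbb X)+\int_0^\infty\varphi'(y)\,\bar\alpha(y)\,dy. \tag{2.5}$$
Here $\varphi'$ is integrable, and it can be any function in $C_c([0,\infty))$. So (2.4) says that the measure $\int_s^tq(\cdot,u)\mu_u\,du$ has Lebesgue density $\bar\mu_t-\bar\mu_s$. For admissible $w$, the measure $\int_s^tw(\cdot,u)\mu_u\,du$ therefore has a density $J_{s,t}[w]$ on $\mathbb R$, which we choose so that
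$$0\le J_{s,t}[w]\le\bar\mu_t-\bar\mu_s. \tag{2.6}$$
When $\mu_u$ has a density $\rho(\cdot,u)$, this is simply $J_{s,t}[w](y)=\int_s^t(w\rho)(y,u)\,du$.

Existence is governed by two properties.

**Property 2.3.** The function $S$ is right-continuous.

**Property 2.4.** For all $0\le s<t$ and almost every pair of real numbers $x<y$,
$$a_t((x,y])-a_s((x,y])\ \le\ J_{s,t}[w^+](x)-J_{s,t}[w^-](y).$$

In words, the proportion of patients in hospital with charge in $(x,y]$ cannot grow by more than the largest possible inflow at $x$ minus the smallest possible outflow at $y$.

To describe the discharge laws, put $\Lambda^\pm_{s,t}=\bar a_s-\bar a_t+J_{s,t}[w^\pm]$ and
$$H^-_{s,t}(y)=\sup\sum_k\operatorname*{ess\,sup}_{x>y}\Lambda^-_{t_{k-1},t_k}(x),\qquad H^+_{s,t}(y)=\inf\sum_k\operatorname*{ess\,inf}_{x<y}\Lambda^+_{t_{k-1},t_k}(x).$$
The supremum and infimum run over all partitions $s=t_0<\dots<t_n=t$.

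For finite measures on $\mathbb X\times[0,\infty)$, write $\nu\preceq\nu'$ if their time marginals agree and $\nu((y,\infty)\times A)\le\nu'((y,\infty)\times A)$ for all $y$ and all Borel $A$. This is the stochastic order of the charge given the LOS. Our main result is the following.

**Theorem 2.5.** *Let $d=1$. The data have a realization if and only if some growth flow satisfies Properties 2.3 and 2.4. More precisely, fix a growth flow $(\mu_t)$.*

*(a) A realization with $G_t\sim\mu_t$ for all $t$ exists if and only if Properties 2.3 and 2.4 hold.*

*(b) In that case there are measures $\nu^-$ and $\nu^+$ with*
$$\nu^\pm(\cdot\times\{0\})=b_0,\qquad \nu^-((y,\infty)\times(s,t])=H^-_{s,t}(y),\qquad \nu^+([y,\infty)\times(s,t])=H^+_{s,t}(y). \tag{2.7}$$
*The discharge laws of these realizations are exactly the measures $\nu$ with*
$$\nu^-\preceq\nu\preceq\nu^+ .$$

*(c) In each of these realizations, $\mathbb P(T>t)=S(t)$ and $Y_t$ has law $a_t+\nu(\cdot\times[0,t])$. Uniqueness of the discharge law and uniqueness of the laws of all $Y_t$ are both equivalent to $\nu^-=\nu^+$.*

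In particular, $\nu^-(\phi)\le\nu(\phi)\le\nu^+(\phi)$ for every Borel $\phi\ge0$ that is non-decreasing in the charge. The same two realizations attain these bounds for all such $\phi$.

The proof rests on two lemmas, proved in Appendix A.

**Lemma 2.6.** *Let $d\ge1$.*

*(i) The growth flows are exactly the families of one-time laws of random global solutions of $\dot y=q(y,t)$ with initial law $\mu_0$. In every realization, the laws of $G_t$ form a growth flow.*

*(ii) Fix a growth flow. A finite measure $\nu$ on $\mathbb X\times[0,\infty)$ is the discharge law of a realization with this flow if and only if some admissible $w$ satisfies*
$$a_t(\varphi)+\int_{\mathbb X\times[0,t]}\varphi(y)\,\nu(dy,ds)=\mu_0(\varphi)+\int_0^t\mu_s(w\cdot\nabla\varphi)\,ds \tag{2.8}$$
*for all $t\ge0$ and $\varphi\in\mathcal D$. In a realization, (2.8) holds with $w(y,t)=\mathbb E(I_t\epsilon_t\mid G_t=y)$.*

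**Lemma 2.7.** *Let $d=1$ and fix a growth flow.*

*(i) A finite measure $\nu$ satisfies (2.8) for some admissible $w$ if and only if $\nu(\cdot\times\{0\})=b_0$ and, for all $s<t$,*
$$\Lambda^-_{s,t}(y)\le\nu((y,\infty)\times(s,t])\le\Lambda^+_{s,t}(y)\qquad\text{for a.e. }y\in\mathbb R. \tag{2.9}$$

*(ii) Such a measure exists if and only if Properties 2.3 and 2.4 hold. In that case (2.7) defines measures $\nu^\pm$, and the measures in (i) are those with $\nu^-\preceq\nu\preceq\nu^+$.*

*Proof of Theorem 2.5.* Every realization has a growth flow by Lemma 2.6(i). Lemma 2.6(ii) and Lemma 2.7 give (a) and (b). The formulas in (c) follow from (2.1), since $Y_t=G_t$ on $\{T>t\}$ and $Y_t=Y_T$ on $\{T\le t\}$. They show that $\nu$ and the laws of the $Y_t$ determine each other, so the last assertion follows from (b). ∎

#### 2.1.1 Application of Equation (2.8)

The quantity that the data leave undetermined is the conditional covariance
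$$c(y,t)=\operatorname{Cov}(\epsilon_t,I_t\mid G_t=y)=w(y,t)-r(y,t)q(y,t).$$
Its effect can be measured exactly. For $d=1$, write $\nu(dy,dt)=\nu_t(dy)\,\tau(dt)$, where $\tau$ is the law of $T$ on $[0,\infty)$. Let $W_1(\alpha,\alpha')=\int|\bar\alpha-\bar\alpha'|\,dy$ be the Wasserstein distance.

**Corollary 2.8.** *Let $d=1$. Two realizations with the same growth flow satisfy*
$$\int W_1(\nu_t,\nu'_t)\,\tau(dt)=\int|c-c'|\,dm .$$

*Proof.* Subtract the two equations (2.8) and use (2.5). This gives
$$\bigl(\bar\nu_t(y)-\bar\nu'_t(y)\bigr)\,dy\,\tau(dt)=(c-c')\,m(dy,dt) \tag{2.10}$$
as signed measures on bounded subsets of $[0,\infty)^2$. Now take total variations. ∎

Even knowing the whole process $G$ does not restore uniqueness. Keep $G$ as in Example 2.2, and let
$$\mathbb P(T>t\mid Y_0,V)=e^{-t}+\chi(G_t,t)\bigl(V-\xi(G_t,t)\bigr),\qquad \chi\in C_c^\infty((0,\infty)^2).$$
This is a survival function when $\chi$ is small in $C^1$. Every such $\chi$ gives $r=e^{-t}$, whereas $c=\chi\,\xi(1-\xi)\,y/(1+t)$. By Corollary 2.8, different choices of $\chi$ give different discharge laws.

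### 2.2 Several Kinds of Charge

For general $d$, let $\mathcal T$ be the space of functions $\phi(y,t)=g(\psi(y),t)$ with $g\in C_c^1(\mathbb R^{d+1})$. Given a growth flow, define
$$\mathcal M(\phi)=\mu_0(\phi(\cdot,0))+\int\Bigl(r\,\partial_t\phi+\sum_{i=1}^d\max\{w_i^-\partial_i\phi,\ w_i^+\partial_i\phi\}\Bigr)dm .$$

**Theorem 2.9.** *A realization with a given growth flow exists if and only if $t\mapsto a_t$ is weakly right-continuous and $\mathcal M(\phi)\ge0$ for all non-negative $\phi\in\mathcal T$. In that case the discharge laws are exactly the finite measures $\nu$ on $\mathbb X\times[0,\infty)$ such that $\nu(\phi)\le\mathcal M(\phi)$ for all $\phi\in\mathcal T$.*

The proof is in Appendix B.

## 3 Likelihood of a Smooth RGRST Process

### 3.1 Joint Density

In this section $d=1$, the functions $q$ and $r$ are $C^1$ on $[0,\infty)^2$, and $\mu_0$ has a continuous density $p_0$. Let $\Phi_t(y_0)$ solve $\dot y=q(y,t)$ with initial value $y_0$. We assume that this solution is global for $\mu_0$-almost every $y_0$, since otherwise there is no realization.

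The unique growth flow has density
$$\rho(y,t)=p_0(\Phi_t^{-1}(y))\,\partial_y\Phi_t^{-1}(y)\qquad\text{for }y\ge\Phi_t(0),$$
and $\rho=0$ for all other real $y$. It is locally bounded, and continuous on $\{y>\Phi_t(0)\}$. Products with $\rho$, including $P^0$, are taken to be zero for $y<0$.

**Proposition 3.1.**

*(a) A realization exists if and only if, for almost all $t>0$ and real $x<y$,*
$$\int_x^y(\rho\,Dr)(z,t)\,dz\ \le\ \bigl[\rho\,(w^+-rq)\bigr](x,t)+\bigl[\rho\,(rq-w^-)\bigr](y,t). \tag{3.1}$$

*(b) Every realization satisfies*
$$\nu=P^0-\partial_y(\rho c) \tag{3.2}$$
*as distributions on $\mathbb R\times(0,\infty)$. Its discharge law has density $P^0$ on $\{t>0\}$ if and only if $c=0$ $m$-almost everywhere.*

*(c) Suppose that $Dr\le0$ and that $\sigma$ is continuous with values in $(0,\infty]$, for instance $\sigma\equiv\infty$. Then the discharge law is unique if and only if $qP^0=0$ almost everywhere. Otherwise the discharge laws form a convex set of infinite dimension.*

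The proof is in Appendix C.1.

If $\sigma\equiv0$, then (3.1) reduces to $\rho\,Dr\le0$ and $c$ vanishes. Thus the conclusions of [1] hold, on $\{\rho>0\}$, in the case of zero variance. In the setting of [1] we have $\sigma\equiv\infty$, and where $0<r<1$ the right side of (3.1) is
$$[(1-r)q\rho](x,t)+[rq\rho](y,t).$$
For general $\sigma$ and $Dr\le0$, Corollary 2.8 bounds the averaged Wasserstein error of (2.2) by $\int\sigma\sqrt{r(1-r)}\,dm$.

### 3.2 Parametric Form

The family fitted in [1] is
$$q=\alpha y,\qquad p_0(y)=\frac{2\gamma}{\pi(\gamma^2+y^2)},\qquad r(y,t)=\sum_{n=1}^N\theta_nR_n(t)L_n(y). \tag{3.3}$$
Here $\alpha,\gamma>0$, and the $\theta_n$ are positive weights with sum 1. The $R_n$ are Coxian survival functions and the $L_n$ are log-normal survival functions. The family was chosen to give the charge a tail of log-normal type, but the data (3.3) do not force such a tail. Put $f(t)=\int P^0(y,t)\,dy$.

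**Proposition 3.2.** *Take the data (3.3) with $\sigma\equiv\infty$. Under $P^0$, the charge given $T=t>0$ has finite moments of all orders. In another realization of the same data, for almost every $t>0$,*
$$\mathbb P(Y_T>y\mid T=t)\sim\frac{2\alpha\gamma e^{\alpha t}}{\pi f(t)\,y}\qquad(y\to\infty),$$
*so the conditional mean charge is infinite.*

The proof is in Appendix C.2.

## 4 Discussion

For locally Lipschitz $q$, the three functions used in [1] determine the law of the LOS and the law of the potential charge at each time. They determine the joint law of charge and LOS only up to the interval in Theorem 2.5. The likelihood of [1] remains valid under the additional assumption $c=0$: given the potential charge, the growth rate must be uncorrelated with being in hospital. By Proposition 3.1(b), this assumption cannot be weakened.

In the realizations of Appendix A, the potential growth rate may change at discharge, as Definition 2.1 allows. One could instead prescribe the law of the whole process $G$. Section 2.1.1 shows that uniqueness can still fail, and we leave the description of the attainable laws in that setting open.

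## Appendix A

### A.1 Proof for Lemma 2.6

We use the following form of the superposition principle [6, Theorem 3.4].

> Let $(\lambda_t)_{0\le t\le1}$ be a weakly continuous family of probability measures on $\mathbb R^n$. Suppose that $\partial_t\lambda_t+\operatorname{div}(F\lambda_t)=0$ in distributions, where $F$ is Borel and $\int_0^1\lambda_t(|F|)\,dt<\infty$. Then there is a random absolutely continuous solution of $\dot x=F(x,t)$ whose law at every time $t$ is $\lambda_t$.

**Lemma A.1.** *Let $(\lambda_t)_{t\ge0}$ be a Borel family of probability measures on $\mathbb X\times[0,\infty)$, with coordinates $(y,z)$. Let $F=(F^y,F^z)$ be a time-dependent Borel field with $F^y\ge0$ and $|F^z|\le1$. Suppose that for all $t$, $i$ and $\phi=\phi(y,z)\in\mathcal T$,*
$$\int_0^t\lambda_s\Bigl(\frac{F_i^y}{1+y_i^2}\Bigr)ds<\infty,\qquad \lambda_t(\phi)=\lambda_0(\phi)+\int_0^t\lambda_s(F\cdot\nabla_{y,z}\phi)\,ds .$$
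*Then there is a random global solution of $\dot x=F(x,t)$ with law $\lambda_t$ at every time $t$.*

*Proof.* Push $\lambda_t$ forward by $(y,z)\mapsto(\psi(y),z)$. The images solve a continuity equation on $\mathbb R^{d+1}$, whose field has components $F^y_i/(1+y_i^2)$ and $F^z$, extended by zero. They are probability measures and are vaguely continuous in $t$, hence weakly continuous. Apply the superposition principle on each interval $[n,n+1]$, and concatenate the curves by conditioning on their endpoints.

The first $d$ coordinates of the resulting curve are non-decreasing and lie in $[0,\pi/2)$ at integer times. The last coordinate is non-negative at rational times. So on bounded time intervals the curve stays in a compact subset of $[0,\pi/2)^d\times[0,\infty)$, and we can undo the change of variables. ∎

**Part (i).** In any RGRST process,
$$\int_0^t\frac{\epsilon_{s,i}}{1+G_{s,i}^2}\,ds=\arctan G_{t,i}-\arctan G_{0,i}\le\frac\pi2 .$$
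For $\varphi\in\mathcal D$ we have $|\partial_i\varphi|\le C/(1+y_i^2)$. We may therefore take expectations in the chain rule for $\varphi(G_t)$. If $\mathbb E(\epsilon_s\mid G_s)=q(G_s,s)$ for almost every $s$, this yields (2.4). The argument covers both realizations and random solutions of $\dot y=q(y,t)$.

Conversely, given a growth flow, apply Lemma A.1 to $\mu_t\otimes\delta_0$ and $F=(q,0)$.

**Part (ii), necessity.** On $\Omega\times[0,\infty)$ with the measure $\mathbb P\otimes dt$, condition $I_t\epsilon_t$ on $(G_t,t)$. This gives a jointly Borel version $w$ with $0\le w\le q$, $m$-almost everywhere.

Where $r\in\{0,1\}$, the variable $I_t$ is conditionally constant, so $w=rq$. Elsewhere the conditional Cauchy–Schwarz inequality gives $|w_i-rq_i|\le\sigma_i\sqrt{r(1-r)}$. Hence $w$ is admissible after a change on an $m$-null set. Equation (2.8) is the expectation of
$$\varphi(Y_t)=\varphi(Y_0)+\int_0^tI_s\epsilon_s\cdot\nabla\varphi(G_s)\,ds .$$

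**Part (ii), sufficiency.** Let $\nu$ and an admissible $w$ satisfy (2.8). Put
$$v_1=\frac wr,\qquad v_0=\frac{q-w}{1-r},$$
with value $0$ where the denominator vanishes. Both functions are non-negative. Since $w=rq$ where $r\in\{0,1\}$, the identities $rv_1=w$ and $(1-r)v_0=q-w$ hold everywhere. Below, $\phi\in\mathcal T$ and $\phi_0=\phi(\cdot,0)\in\mathcal D$, and integrals against $\nu$ are in the variables $(y,s)$.

*Step 1: the path before discharge.* We add a coordinate for the time elapsed since discharge. Define
$$\lambda_t(\phi)=a_t(\phi_0)+\int_{\{s\le t\}}\phi(y,t-s)\,d\nu .$$
By (2.8), $\lambda_t$ is a probability measure and $\lambda_0=\mu_0\otimes\delta_0$. Write $\phi(y,t-s)=\phi_0(y)+\int_s^t\partial_z\phi(y,u-s)\,du$ and use (2.8) again. We obtain
$$\lambda_t(\phi)=\lambda_0(\phi)+\int_0^t\Bigl(a_u(v_1\cdot\nabla\phi_0)+\int_{\{s<u\}}\partial_z\phi(y,u-s)\,d\nu\Bigr)du .$$
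For all but countably many $u$, the restriction of $\lambda_u$ to $\{z=0\}$ is $a_u\otimes\delta_0$. So Lemma A.1 applies with $F=(v_1,0)$ on $\{z=0\}$ and $F=(0,1)$ on $\{z>0\}$. Its integrability condition follows from $w\le q$ and (2.4).

Let $(Y_t,Z_t)$ be the resulting curve. Since $Z_0=0$ and $\dot Z=\mathbf 1_{\{Z>0\}}$, we have $Z_t=(t-T)^+$ with $T=\inf\{t:Z_t>0\}$. The curve $Y$ solves $\dot Y=v_1(Y,t)$ before $T$ and is constant afterwards.

On $\{T<t\}$ we have $(Y_t,Z_t)=(Y_T,t-T)$. Comparing with $\lambda_t$ on $\{z>0\}$, for every $t$, shows that $(Y_T,T)$ has law $\nu$ on $\{T<\infty\}$. The law of $Y_t$ is $a_t+\nu(\cdot\times[0,t])$, so its law on $\{T>t\}$ is $a_t$.

*Step 2: the path after discharge.* If $\nu=0$, then $T=\infty$ almost surely, $b_t=0$, and this step is not needed. Otherwise we add a coordinate for the time remaining until discharge. Subtracting (2.8) from (2.4) gives
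$$b_t(\varphi)-\int_{\{s\le t\}}\varphi\,d\nu=\int_0^tb_u(v_0\cdot\nabla\varphi)\,du. \tag{A.1}$$
Define
$$\lambda'_t(\phi)=b_t(\phi_0)+\int_{\{s>t\}}\phi(y,s-t)\,d\nu .$$
By (A.1), $\lambda'_0=\nu$ and all $\lambda'_t$ have the same mass. Moreover,
$$\begin{aligned}\lambda'_t(\phi)&=b_t(\phi_0)-\int_{\{s\le t\}}\phi_0\,d\nu+\int\phi(y,(s-t)^+)\,d\nu\\&=\nu(\phi)+\int_0^t\Bigl(b_u(v_0\cdot\nabla\phi_0)-\int_{\{s>u\}}\partial_z\phi(y,s-u)\,d\nu\Bigr)du .\end{aligned}$$
Apply Lemma A.1 to the normalized measures, with $F=(v_0,0)$ on $\{z=0\}$ and $F=(0,-1)$ on $\{z>0\}$. After rescaling, we get a finite measure $\eta$ on curves $(Y',Z')$ with one-time marginals $\lambda'_t$.

These curves satisfy $Z'_t=(Z'_0-t)^+$. The component $Y'$ is constant until time $Z'_0$ and solves $\dot Y'=v_0(Y',t)$ afterwards. Under $\eta$, the pair $(Y'_0,Z'_0)$ has law $\nu$, and $Y'_t$ has law $b_t$ on $\{Z'_0\le t\}$.

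*Step 3: joining the paths.* Given $(Y,Z)$ with $T<\infty$, draw $(Y',Z')$ from $\eta$ conditioned on $(Y'_0,Z'_0)=(Y_T,T)$. Put
$$G_t=\begin{cases}Y_t,&t<T,\\ Y'_t,&t\ge T,\end{cases}\qquad \epsilon_t=v_{I_t}(G_t,t).$$
The two pieces agree at $T$, so $G_t=Y_0+\int_0^t\epsilon_s\,ds$. For every $t$, the variable $G_t$ has law $a_t$ on $\{T>t\}$ and law $b_t$ on $\{T\le t\}$. Hence $G_t\sim\mu_t$ and $\mathbb E(I_t\mid G_t)=r(G_t,t)$.

Given $G_t$, the rate $\epsilon_t$ equals $v_1$ with probability $r$ and $v_0$ otherwise, so its mean is $q$. The variance of its $i$th coordinate is zero if $r\in\{0,1\}$. Otherwise it is
$$r(1-r)(v_{1,i}-v_{0,i})^2=\frac{(w_i-rq_i)^2}{r(1-r)}\le\sigma_i^2 .$$
Thus we have a realization with discharge law $\nu$. ∎

### A.2 Proof for Lemma 2.7

**Part (i).** By (2.5), equation (2.8) says that for every $t$,
$$\bar a_t(y)+\nu((y,\infty)\times[0,t])=\bar\mu_0(y)+J_{0,t}[w](y)\qquad\text{for a.e. }y\in\mathbb R.$$
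Negative values of $y$ express the equality of total masses. Equivalently, $\nu(\cdot\times\{0\})=b_0$ and, for all $s<t$,
$$\nu((y,\infty)\times(s,t])=\bar a_s(y)-\bar a_t(y)+J_{s,t}[w](y)\qquad\text{for a.e. }y. \tag{A.2}$$
For admissible $w$, this implies (2.9).

Conversely, assume (2.9). On bounded half-open rectangles of $\mathbb R\times(0,\infty)$, define
$$M((x,x']\times(s,t])=\int_x^{x'}\bigl[\nu((y,\infty)\times(s,t])+\bar a_t(y)-\bar a_s(y)\bigr]dy .$$
This set function is finitely additive. By (2.9) it lies between the measures $w^-m$ and $w^+m$, which are finite on such rectangles. It is therefore countably additive and extends to a measure between them. The Radon–Nikodym theorem gives $M=wm$ with $w$ admissible, and this is (A.2).

**Part (ii), necessity.** For $y<0$, (2.9) reads $\nu(\mathbb X\times(s,t])=S(s)-S(t)$, which gives Property 2.3. The middle term of (2.9) is non-increasing in $y$. Hence $\Lambda^-_{s,t}(y)\le\Lambda^+_{s,t}(x)$ for almost all $x<y$. This inequality is a rearrangement of Property 2.4.

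**Part (ii), construction of $\nu^\pm$.** Assume both properties and put
$$l_{s,t}(y)=\operatorname*{ess\,sup}_{x>y}\Lambda^-_{s,t}(x),\qquad h_{s,t}(y)=\operatorname*{ess\,inf}_{x<y}\Lambda^+_{s,t}(x).$$
Both functions are non-increasing. The first is right-continuous and the second is left-continuous. Property 2.4 gives $l_{s,t}\le h_{s,t}$ everywhere.

For $s<u<t$ we have $\Lambda^\pm_{s,t}=\Lambda^\pm_{s,u}+\Lambda^\pm_{u,t}$ almost everywhere. Refining a partition can therefore only increase the sum of the $l$'s and decrease the sum of the $h$'s. So $H^\pm$ are the limits of these sums under refinement, and $H^\pm_{s,t}=H^\pm_{s,u}+H^\pm_{u,t}$.

By (2.6), the functions $\Lambda^\pm_{s,t}$ equal $S(s)-S(t)$ on $(-\infty,0)$ and tend to $0$ at $+\infty$. Consequently,
$$0\le l_{s,t}\le H^-_{s,t}\le H^+_{s,t}\le h_{s,t}\le S(s)-S(t). \tag{A.3}$$
The four functions in (A.3) also equal $S(s)-S(t)$ on $(-\infty,0)$ and tend to $0$ at $+\infty$. As a supremum of non-increasing right-continuous functions, $H^-_{s,t}$ is non-increasing and right-continuous. Likewise, $H^+_{s,t}$ is non-increasing and left-continuous.

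Consider
$$\Gamma(y,t)=S(0)-S(t)-H^-_{0,t}(y).$$
It has non-negative increments over rectangles, and it vanishes if $y<0$ or $t=0$. It is right-continuous in $y$. By (A.3) and Property 2.3, it is also right-continuous in $t$, uniformly in $y$. Hence it is the distribution function of a finite measure on $\mathbb X\times(0,\infty)$. Letting $y\to\infty$ shows that the time marginal of this measure is $-dS$. Adding $b_0\otimes\delta_0$ gives the measure $\nu^-$ in (2.7). The same argument, with $H^+$ and the half-lines $(-\infty,y)$, gives $\nu^+$.

**Part (ii), the interval.** At the Lebesgue points of $\Lambda^\pm_{s,t}$ we have $\Lambda^-_{s,t}\le l_{s,t}$ and $h_{s,t}\le\Lambda^+_{s,t}$. Also, replacing $[y,\infty)$ by $(y,\infty)$ in (2.7) matters for only countably many $y$. So by (A.3), both $\nu^-$ and $\nu^+$ satisfy the conditions in (i). Hence so does every $\nu$ with $\nu^-\preceq\nu\preceq\nu^+$.

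Conversely, let $\nu$ satisfy the conditions in (i). It has the same time marginal as $\nu^\pm$ and agrees with them at time $0$. By (2.9) and monotonicity, for every $y$,
$$l_{s,t}(y)\le\nu((y,\infty)\times(s,t]),\qquad \nu([y,\infty)\times(s,t])\le h_{s,t}(y).$$
Summing over partitions, we may replace $l$ by $H^-$ and $h$ by $H^+$. Take limits from the right in $y$, and extend the inequalities from intervals $(s,t]$ to Borel sets of times. This gives $\nu^-\preceq\nu\preceq\nu^+$. ∎

## Appendix B

### B.1 Proof for Theorem 2.9

For admissible $w$, put
$$\mathcal L_w(\phi)=\mu_0(\phi(\cdot,0))+\int(r\,\partial_t\phi+w\cdot\nabla_y\phi)\,dm .$$
Then $\mathcal M(\phi)=\max_w\mathcal L_w(\phi)$.

In a realization, the chain rule for $\phi(G_t,t)$ on $[0,T)$ gives $\nu(\phi)=\mathcal L_w(\phi)\le\mathcal M(\phi)$. In addition, $a_t(\varphi)=\mathbb E[I_t\varphi(G_t)]$ is right-continuous for bounded continuous $\varphi$. So all the stated conditions are necessary.

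For sufficiency we use Fan's minimax theorem [15]: if $K$ is compact and convex, $C$ is convex, and a real function on $K\times C$ is affine in each variable and continuous in the first, then $\max_K\inf_C=\inf_C\max_K$.

Write $w_i=w_i^-+\vartheta_i(w_i^+-w_i^-)$, where $\vartheta$ ranges over the weak-\* compact set $\{\vartheta\in L^\infty(m)^d:0\le\vartheta_i\le1\}$. By (2.4), $\mathcal L_w(\phi)$ is weak-\* continuous in $\vartheta$. If $\mathcal M\ge0$ on the non-negative functions in $\mathcal T$, the minimax theorem gives a single admissible $w$ with $\mathcal L_w\ge0$ on all of them.

Then $g\mapsto\mathcal L_w(g(\psi(\cdot),\cdot))$ is a positive linear functional on $C^1_c(\mathbb R^{d+1})$. It is represented by a Radon measure $\hat\nu$, carried by $[0,\pi/2]^d\times[0,\infty)$.

Fix $t$ and $\varphi=g\circ\psi\in\mathcal D$; we may take $g\in C^1_c(\mathbb R^d)$. Choose $\zeta_n\in C^1_c(\mathbb R)$ equal to $1$ on $[0,t]$, non-increasing on $[t,\infty)$, and zero after $t+1/n$. Test with $g(x)\zeta_n(s)$ and let $n\to\infty$. The right-continuity of $a_t$ gives
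$$a_t(\varphi)+\int_{\{s\le t\}}g(x)\,\hat\nu(dx,ds)=\mu_0(\varphi)+\int_0^t\mu_s(w\cdot\nabla\varphi)\,ds. \tag{B.1}$$

Taking $\varphi=1$ shows that $\hat\nu$ is finite. Next take $g(x)=(2x_i/\pi)^k$ on the cube. Since $w_i\le q_i$, the right side of (B.1) is at most $\mu_t(\varphi)$, which tends to $0$ as $k\to\infty$. So $\hat\nu$ gives no mass to $\{x_i=\pi/2\}$, and it is the image of a finite measure $\nu$ on $\mathbb X\times[0,\infty)$. Now (B.1) is (2.8), and Lemma 2.6 provides a realization.

Finally, suppose that a finite measure $\nu$ satisfies $\nu(\phi)\le\mathcal M(\phi)$ on $\mathcal T$. Apply the minimax theorem to $\mathcal L_w(\phi)-\nu(\phi)$ with $C=\mathcal T$. It gives an admissible $w$ for which this linear functional is non-negative on $\mathcal T$, and hence zero. The limit leading to (B.1) then yields (2.8) for this $\nu$, and Lemma 2.6 applies. ∎

## Appendix C

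### C.1 Proof for Proposition 3.1

Differentiate $\varphi(\Phi_t)\,r(\Phi_t,t)$ in $t$ and integrate against $\mu_0$. For $\varphi\in C^1_c(\mathbb R)$ this gives
$$a_t(\varphi)-a_s(\varphi)=\int_s^t\!\!\int(\varphi'\,rq\rho-\varphi P^0)\,dy\,du. \tag{C.1}$$

**(a)** The function $S$ is continuous by dominated convergence, so Property 2.3 holds. Approximating indicators in (C.1), we get for almost all $x<y$
$$a_t((x,y])-a_s((x,y])=\int_s^t\Bigl([rq\rho](x,u)-[rq\rho](y,u)+\int_x^y(\rho\,Dr)(z,u)\,dz\Bigr)du .$$
Thus Property 2.4 is (3.1) integrated over every time interval. Using intervals with rational endpoints and Lebesgue differentiation, we see that the two are equivalent. Now apply Theorem 2.5.

**(b)** Equations (2.8) and (C.1) give
$$\int_{\mathbb X\times(s,t]}\varphi\,d\nu=\int_s^t\!\!\int(\varphi P^0+\varphi'\rho c)\,dy\,du,$$
which is (3.2). Since $\rho c$ vanishes for $y<0$, its derivative in $y$ is zero if and only if $\rho c=0$ almost everywhere.

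**(c)** Since $Dr\le0$, the integral of $|Dr|$ along each trajectory is at most 1. Hence (C.1) holds for all $\varphi\in\mathcal D$. It follows that
$$\nu^0=b_0\otimes\delta_0+P^0\,dy\,dt$$
satisfies (2.8) with $w=rq$, and so is a discharge law.

Suppose that $qP^0>0$ on a set of positive measure. Choose a point of this set with $t>0$ and $y>\Phi_t(0)$. At this point $0<r<1$, because the gradient of $r$ would vanish at an interior extremum. So on a small open rectangle $O$ around it, the functions $\rho$, $P^0$, $w^+-rq$ and $rq-w^-$ have a positive lower bound. For every $\chi\in C_c^\infty(O)$ that is small in $C^1$, put
$$w=rq+\chi/\rho,\qquad \nu=\nu^0-\partial_y\chi\,dy\,dt .$$
Then $w$ is admissible, $\nu\ge0$, and (2.8) holds. By Lemma 2.6, all these measures are discharge laws. They form a family of infinite dimension, and the set of all discharge laws is convex by Theorem 2.5(b).

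Suppose instead that $qP^0=0$ almost everywhere, and let $\nu$ be any discharge law. It agrees with $\nu^0$ at time $0$. On $t>0$, its time marginal has density $f(t)=\int P^0(y,t)\,dy$. Put
$$C(y,t)=f(t)\,\nu_t((-\infty,y]),\qquad C^0(y,t)=\int_{-\infty}^yP^0(x,t)\,dx .$$
By (2.10), $|C-C^0|=\rho|c|\le\rho q$ almost everywhere.

Fix $t$ outside a null set, and let $N=\{y\ge0:q(y,t)=0\}$. Both $C$ and $C^0$ are right-continuous in $y$, and $\rho$ is locally bounded. So $C=C^0$ on the closed set $N$. The two functions also have the same limits at $\pm\infty$. On each component of $\mathbb R\setminus N$, the continuous function $C^0$ is constant, while $C$ is monotone with the same end values. Hence $C=C^0$, and $\nu=\nu^0$. ∎

### C.2 Proof for Proposition 3.2

For the data (3.3) we have $Dr\le0$, $w^+=q$ and
$$\rho(y,t)=\frac{2\gamma e^{\alpha t}}{\pi(\gamma^2e^{2\alpha t}+y^2)}.$$
The function $P^0(\cdot,t)$ is positive on $(0,\infty)$. Like $L_n$ and $L_n'$, it decays faster than every power of $y$. This proves the first assertion.

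For $y\ge0$, put
$$k(y,t)=\int_y^\infty P^0(x,t)\,dx+[(1-r)q\rho](y,t),\qquad K(y,t)=\min_{0\le x\le y}k(x,t).$$
For fixed $t>0$, the function $k$ is positive and continuous, with $k(0,t)=f(t)$ and
$$k(y,t)\sim\frac{2\alpha\gamma e^{\alpha t}}{\pi y}\qquad(y\to\infty).$$
Its running minimum $K$ therefore has the same asymptotics, and it decreases continuously from $f(t)$ to $0$.

Define $\nu$ by $\nu(\cdot\times\{0\})=b_0$ and $\nu([y,\infty)\times(s,t])=\int_s^tK(y,u)\,du$ for $y\ge0$. We have
$$\int_y^\infty P^0(x,t)\,dx\le K(y,t)\le k(y,t).$$
Equation (A.2) for $\nu^0$ shows that, for almost every $y\ge0$,
$$\Lambda^-_{s,t}(y)\le\int_s^t\!\!\int_y^\infty P^0\,dx\,du,\qquad \Lambda^+_{s,t}(y)=\int_s^tk(y,u)\,du .$$
So (2.9) holds for almost every $y\ge0$. It holds for $y<0$ because $\nu$ and $\nu^0$ have the same time marginal. By Lemmas 2.6 and 2.7, $\nu$ is a discharge law, and under it $\mathbb P(Y_T>y\mid T=t)=K(y,t)/f(t)$. ∎

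## References

[1] X. Zhang and J. Ringland. Stochastic process model and health data: a full maximum likelihood method to hospital charge and length of stay data. arXiv:1701.04423 (2017).

[2] J. C. Gardiner, Z. Luo, C. J. Bradley, E. Polverejan, M. Holmes-Rovner and D. Rovner. Longitudinal assessment of cost in health care interventions. *Health Serv. Outcomes Res. Methodol.* 3 (2002), 149–168.

[3] E. Polverejan, J. C. Gardiner, C. J. Bradley, M. Holmes-Rovner and D. Rovner. Estimating mean hospital cost as a function of length of stay and patient characteristics. *Health Econ.* 12 (2003), 935–947.

[4] Y. Zheng and X. Zhang. Insert "price" to Coxian phase-type models: an application to hospital charge and length of stay data. arXiv:1705.09976 (2017).

[5] X. Zhang, X. Zhao and Y. Zheng. A novel approach to estimate the Cox model with temporal covariates and its application to medical cost data. arXiv:1802.00665 (2018).

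[6] L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh Sect. A* 144 (2014), 1191–1244.

[7] S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *St. Petersburg Math. J.* 5 (1994), 841–867.

[8] K. Bredies, M. Carioni and S. Fanzon. A superposition principle for the inhomogeneous continuity equation with Hellinger–Kantorovich-regular coefficients. arXiv:2007.06964 (2020).

[9] S. Almi and G. E. Sodini. A Lagrangian superposition principle for the continuity equation with reaction. arXiv:2609.11300 (2026).

[10] N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Optimal transport with controlled dynamics and free end times. arXiv:1803.10874 (2018).

[11] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71 (1986), 501–516.

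[12] K. Sokolov. Markovization of randomized stopping times. arXiv:2609.24652 (2026).

[13] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7 (1957), 1073–1082.

[14] C. F. Manski and J. V. Pepper. Monotone instrumental variables: with an application to the returns to schooling. *Econometrica* 68 (2000), 997–1010.

[15] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953), 42–47.
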